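# Bounding Multi-Task Regression with Dependent Tasks via Random Matrix Theory, with Application to Time Series Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ilbert et al. (2024) compute the high-dimensional risk of multi-task ridge regression when the tasks have independent samples. They then use the channels of a multivariate series as tasks, although channels recorded at the same times are usually dependent. We determine exactly how far such dependence can move the risk. Take $T$ tasks, Gaussian weights and unit noise, and let $r$ be the optimal test risk of each task under independence. For every joint law of the features with the given concentrated marginals, the optimal average risk lies asymptotically between

$$r-\Big(1-\frac1T\Big)(\sqrt r-1)^2\qquad\text{and}\qquad 1+\frac{r-1}{\big(T-(T-1)r\big)_+}.$$

Gaussian examples approach every point of this interval. For white features we prove that no dependence helps any task, and we determine the loss up to constant factors. For every common covariance with a non-flat limiting spectrum, some dependence helps all tasks.

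## 1 Introduction

Multi-task learning lets related problems share their data [2]. Its theory usually assumes that each task collects its own sample. In many applications, however, the tasks are measured together, on the same subjects or at the same instants. The random matrix analysis of Ilbert et al. [1] illustrates this gap. Its proof assumes that all feature vectors are independent [1, Assumption 3], while its experiments take the tasks to be channels of one recording. We ask how much better, and how much worse, the best estimator can do when the tasks are dependent.

**Our Setting.** At each time $i\le n$ we observe one example from every task $t\le T$:

$$y_i^{(t)}=\frac{x_i^{(t)\top}w_t}{\sqrt d}+\varepsilon_i^{(t)},\qquad w_t=w_0+v_t\in\mathbb R^d. \tag{1}$$

The estimator of [1], whose penalty goes back to [3], minimizes

$$\frac{\|w_0\|^2}{\lambda}+\sum_t\frac{\|v_t\|^2}{\gamma_t}+\sum_{i,t}\Big(y_i^{(t)}-\frac{x_i^{(t)\top}w_t}{\sqrt d}\Big)^2. \tag{2}$$

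We fix the law of each $x^{(t)}$. The joint law of $(x^{(1)},\dots,x^{(T)})$, which we call the *coupling*, is arbitrary.

**Contributions and Main Results.**

1. We prove a lower bound for all couplings and all estimators. Dependence cannot bring the average risk below $r/T$. Whatever the number of tasks, it cannot bring it below $2\sqrt r-1$.
2. We prove a companion upper bound and construct examples showing that both bounds are sharp for every $T$ and $r$. The possible loss becomes unbounded exactly at $r=T/(T-1)$.
3. For white features, we show that independence is asymptotically the best coupling for every task. We also characterize the couplings that match it.
4. For a common covariance with a non-flat limiting spectrum, we show that independence is never the best coupling.

**Applications.** The results say what a risk computed under independence guarantees for dependent channels. For white channels they also give a criterion for its validity that involves only unlabeled data.

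## 2 Related Work

**Lower Bounds in Multi-Task Learning.** Minimax results such as [4, 5] concern rates and sample the tasks independently. For a single task, Mourtada [6] shows that the Gaussian design is nearly the easiest i.i.d. design for least squares in high dimension. We pose a similar extremal question, with the marginals fixed and the coupling varying.

**Random Matrix Theory in Multi-Task Learning.** Precise asymptotics are available for tasks with separate samples [1, 7–10]. The opposite case, in which all tasks share one design, is studied in [11]. We know of no earlier result that bounds the risk over all couplings.

**High-Dimensional Regression with Dependent Samples.** Recent work computes the risk under specified forms of linear, block or temporal dependence [12–15]. Our couplings need not be Gaussian or jointly concentrated, and our aim is to find the extremes.

Several ingredients are classical. Correlation between equations can improve estimation, as in seemingly unrelated regressions [16]. Our best-case example uses the idea of common and antithetic random numbers from simulation design [17]. Lemma 1 is a leave-one-out computation in the manner of [18, 19], and Lemma 2 adapts the monotonicity and scaling argument of [20]. The new steps are the inequalities of Appendices B and D.

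## 3 Framework

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the semidefinite order, and $\circ$ for the entrywise product. The canonical basis of $\mathbb R^T$ is $(e_t)$, and $\mathbf 1$ is the all-ones vector. We set $c=n/d$ and $\eta=d^{-1/2}$. Constants $C$, including those in $O(\cdot)$, depend only on $T,\lambda,(\gamma_t)$ and the constant $C_0$ below. They never depend on the coupling.

### 3.1 Regression Model

Responses are scalar. We divide by $\sqrt d$ where [1] divides by $\sqrt{Td}$, which only rescales the hyperparameters. The variables

$$w_0\sim\mathcal N(0,\lambda I),\qquad v_t\sim\mathcal N(0,\gamma_tI),\qquad \varepsilon_i^{(t)}\sim\mathcal N(0,1)$$

are independent of one another and of the features, with $\lambda>0$. We allow two cases.

- If all $\gamma_t>0$, put $\xi=(w_1,\dots,w_T)$ and $u_t=e_t\otimes x^{(t)}/\sqrt d$. Put also $P=p\otimes I_d$, where $p=(\mathrm{Diag}(\gamma)+\lambda\mathbf 1\mathbf 1^\top)^{-1}$.
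- In the *pooled* case, where all $\gamma_t=0$ and hence $v_t=0$, put $\xi=w_0$, $u_t=x^{(t)}/\sqrt d$ and $P=I/\lambda$.

Let $U=[u_1,\dots,u_T]$ and $S_t=d\,\mathbb E u_tu_t^\top$. The responses at time $i$ are $U_i^\top\xi+\varepsilon_i$, so the posterior covariance of $\xi$ is

$$G=\Big(P+\sum_{i=1}^nU_iU_i^\top\Big)^{-1}.$$

Under every coupling, the minimizer of (2) is the posterior mean. It therefore attains the smallest mean squared test error of any predictor, namely

$$\mathcal R_t=1+\tfrac1d\operatorname{tr}(S_t\,\mathbb EG),\qquad \mathcal R=\tfrac1T\sum_t\mathcal R_t .$$

### 3.2 Assumptions

**Assumption 1 (Concentrated marginals).** Each $x^{(t)}$ is centered with covariance $\Sigma_t$. For every 1-Lipschitz $f$ and every $s>0$,
$$\mathbb P\big(|f(x^{(t)})-\mathbb Ef(x^{(t)})|\ge s\big)\le C_0e^{-(s/C_0)^2}.$$

**Assumption 2 (Proportional regime).** $T\ge2$ is fixed and $1/C_0\le c\le C_0$.

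**Assumption 3 (Arbitrary coupling).** The tuples $(x_i^{(1)},\dots,x_i^{(T)})$ are i.i.d. over $i$.

The first two assumptions follow [1]. The third replaces independence between tasks.

Our benchmark is the unique solution of

$$G^*=\Big(P+c\sum_t\frac{S_t}{\mathcal R_t^*}\Big)^{-1},\qquad \mathcal R_t^*=1+\tfrac1d\operatorname{tr}(S_tG^*). \tag{3}$$

These are the fixed-point equations behind [1, Lemma 1], with $\mathcal R_t^*=1+\delta_t$. They involve only the marginal covariances. For independent tasks, $\mathcal R_t=\mathcal R_t^*+O(\eta)$ (Appendix A).

## 4 Main Theoretical Results

### 4.1 The Range of the Performances

For $r\ge1$, define

$$\underline R(r)=r-\Big(1-\frac1T\Big)(\sqrt r-1)^2,\qquad \overline R(r)=1+\frac{r-1}{\big(T-(T-1)r\big)_+},$$

where $\overline R(r)=\infty$ for $r\ge T/(T-1)$.

**Theorem 1 (Bounds for all couplings).** *Under Assumptions 1–3, with $r=\max_t\mathcal R_t^*$,*

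$$\frac1T\sum_t\frac{\mathcal R_t}{\mathcal R_t^*}\ \ge\ 1-\Big(1-\frac1T\Big)\Big(1-\frac1{\sqrt r}\Big)^2-C\eta. \tag{4}$$

*If $\mathcal R_t^*=r$ for all $t$, then $\mathcal R\ge\underline R(r)-C\eta$, and*

$$\big(T-(T-1)r\big)(\mathcal R-1)\le r-1+C\eta. \tag{5}$$

**Theorem 2 (Sharpness).** *Fix $T\ge2$, $r>1$, a finite $z\in[\underline R(r),\overline R(r)]$, and $\tau>0$. There is a sequence of instances satisfying Assumptions 1–3, with jointly Gaussian features, a common covariance and a common $\gamma>0$, such that for all large $d$ and all $t$,*

$$|\mathcal R_t^*-r|\le\tau,\qquad |\mathcal R_t-z|\le\tau .$$

The proofs are in Appendices B and C.

### 4.2 Analysis of the Gain and the Loss

**Gain.** Split the coordinates into a small strong block, which can be learned, and a large weak block, which cannot. With independent tasks, the weak block acts as extra noise when we estimate the strong one.

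Now give all tasks the same weak features, and let their strong features sum to zero. The weak block then cancels from the $T-1$ contrasts between responses. We give up one equation in $T$ and remove the extra noise from the others. The best choice of blocks yields $\underline R(r)$.

**Loss.** If all tasks have the same features and the same weights, the $Tn$ observations contain only $n$ distinct equations. When $n\le d<Tn$, independent samples identify the weights with bounded error. With repeated samples the error grows without bound with the signal strength.

### 4.3 The Simplified Model: White Features

The gain above uses two different variances. The simplified model of [1, Section 4.3] has $\Sigma_t=I$, and there the answer changes. Define

$$\omega=\sum_{s\ne t}\frac{\mathbb E\langle x^{(s)},x^{(t)}\rangle^2}{d^2}.$$

Let $\mathsf e(V,\beta)$ be the positive root of $1/\mathsf e=1/V+\beta/(1+\mathsf e)$.

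**Theorem 3 (Independence is optimal for white features).** *Under Assumptions 1–3, let $\Sigma_t=I$ and $\gamma_t>0$ for all $t$.*

*(a) For every coupling and every task $t$,*

$$\omega/C-C\eta\ \le\ \mathcal R_t-\mathcal R_t^*\ \le\ C\omega+C\eta .$$

*(b) Suppose also that the tasks have the same marginal law and the same $\gamma$. Then $\mathcal R_t$ is largest when $x^{(1)}=\dots=x^{(T)}$, where it equals*

$$1+\tfrac1T\,\mathsf e(\gamma+T\lambda,c)+\tfrac{T-1}T\,\mathsf e(\gamma,c)+O(\eta).$$

Thus the independent-task risk is asymptotically correct if and only if $\omega\to0$. Correlation between any two tasks harms all $T$ of them. The proof, in Appendix D, relies on the shared-plus-specific form of the weights.

### 4.4 Comparison with Non-White Features

**Theorem 4 (Otherwise, independence can be beaten).** *Let $\Sigma_t=\Sigma$ and $\gamma_t=\gamma>0$, and let $n/d$ converge to a positive limit. Suppose that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, and that their empirical law converges to a law $\mu$ that is not a point mass. Then there are jointly Gaussian couplings for which $\lim(\mathcal R_t-\mathcal R_t^*)<0$ for every $t$.*

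The proof is in Appendix E.

## 5 Application to Multivariate Time Series Forecasting

Let $x^{(t)}$ be a window of length $d$ from channel $t$, with different indices $i$ coming from independent recordings.

**General channels.** The ETT data used in [1] have $T=7$ channels. For this $T$, a predicted risk $r=1.1$ confines the limiting risk to about $[1.098,\,1.25]$. A prediction $r=4$ confines it only to $[22/7,\infty)$. With $T=21$, as for the Weather data, $r$ alone gives no upper guarantee once it is 5% above the noise level.

**White channels.** Suppose the channels are jointly stationary Gaussian white noises with lag-zero correlations $\rho_{st}$. Wick's formula gives $\omega=\sum_{s\ne t}\rho_{st}^2+O(1/d)$. The independent-task risk is therefore valid exactly when the lag-zero correlations vanish. It remains valid even if the channels are copies of one white noise with distinct delays.

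**Colored channels.** Suppose the channels are stationary and Gaussian, with a common spectral density that is continuous, positive and non-constant. By Szegő's theorem, Theorem 4 applies. Some coupling of the windows then beats independence.

## 6 Conclusions and Future Works

The independent-task risk is a lower bound over all couplings when the features are white. In general it can be improved from $r$ to $\underline R(r)$ and no further. Two questions remain: finding the best coupling for a prescribed non-flat spectrum, and finding the exact attainable region when the $\mathcal R_t^*$ differ.

# Appendix

**Roadmap.** Appendix A derives an equation for $\mathbb EG$ that holds under every coupling. Appendices B–E prove Theorems 1–4 in order. Appendix F discusses limitations.

## A Deterministic Equivalent for an Arbitrary Coupling

This appendix also applies when $T=1$. Write $\|Y\|_{L^k}=(\mathbb E\|Y\|^k)^{1/k}$.

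### A.1 Moment bounds

For a unit vector $a$, a fixed $k$, and a deterministic $0\preceq H\preceq CI$, Assumption 1 gives

$$\|U^\top a\|_{L^4}\le C\eta,\qquad \|u_t\|_{L^k}\le C_k,\qquad \operatorname{Var}(u_t^\top Hu_t)\le C\eta^2. \tag{6}$$

For the last bound, note that $f=\|H^{1/2}u_t\|$ is $C\eta$-Lipschitz in $x^{(t)}$, and write $f^2-(\mathbb Ef)^2=(f-\mathbb Ef)(f+\mathbb Ef)$.

For a symmetric $T\times T$ matrix $L$, which may depend on $U$, put

$$\Theta[L]=n\,\mathbb E[ULU^\top].$$

This map is linear and order preserving. By Hölder's inequality and (6),

$$\|\Theta[L]\|\le C\|L\|_{L^2}. \tag{7}$$

For a deterministic diagonal matrix, $\Theta[\mathrm{Diag}(l)]=c\sum_tl_tS_t$ under every coupling. Define

$$\Psi(H)=\Theta\big[(I+U^\top HU)^{-1}\big],\qquad \Psi_0(H)=\sum_t\frac{c\,S_t}{1+\operatorname{tr}(S_tH)/d}.$$

Throughout the appendices we use

$$\bar G=\mathbb EG,\qquad K=U^\top\bar GU,\qquad \Lambda=(I+K)^{-1},\qquad N=\mathrm{Diag}(1/\mathcal R_t^*).$$

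Thus $\Psi(\bar G)=\Theta[\Lambda]$ and $G^*=(P+\Theta[N])^{-1}$. By (6),

$$\|1+K_{tt}-\mathcal R_t\|_{L^2}\le C\eta. \tag{8}$$

The off-diagonal entries of $K$ need not concentrate.

### A.2 The equation and its stability

**Lemma 1.** *We have $I/C\preceq\bar G\preceq CI$ and $\|\bar G^{-1}-P-\Theta[\Lambda]\|\le C\eta$. Consequently $\|\bar G-(P+\Theta[\Lambda])^{-1}\|\le C\eta$.*

*Proof.* Clearly $\bar G\preceq P^{-1}$. Convexity of the matrix inverse gives $\bar G\succeq(P+c\sum_tS_t)^{-1}$.

Let $G_i$ be $G$ with time $i$ removed, and let $\Lambda_i=(I+U_i^\top G_iU_i)^{-1}$. Woodbury's identity gives

$$G_i-G=G_iU_i\Lambda_iU_i^\top G_i,\qquad U_i^\top G=\Lambda_iU_i^\top G_i .$$

Since $G_i$ is independent of $U_i$, (6) yields $\mathbb E(a^\top(G_i-G)b)^2\le C/d^2$ for unit vectors $a,b$. In particular $\|\mathbb EG_1-\bar G\|\le C/d$. The Efron–Stein inequality gives

$$\operatorname{Var}(a^\top Gb)\le\sum_i\mathbb E\big(a^\top(G-G_i)b\big)^2\le C/d .$$

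Hence $\mathbb E(a^\top(G_1-\bar G)b)^2\le C/d$.

Take $U=U_1$, condition on it, and apply this bound to its columns. We obtain $\|U_1^\top(G_1-\bar G)U_1\|_{L^2}\le C\eta$, and therefore $\|\Lambda_1-\Lambda\|_{L^2}\le C\eta$. By Hölder's inequality and (6),

$$I-P\bar G=n\,\mathbb E[U_1\Lambda_1U_1^\top G_1]=n\,\mathbb E[U_1\Lambda U_1^\top G_1]+O(\eta)=\Theta[\Lambda]\bar G+O(\eta)$$

in operator norm. Multiply on the right by $\bar G^{-1}$. ∎

**Lemma 2.** *Let $\Phi$ be $\Psi$ or $\Psi_0$. Suppose that $H_1,H_2$ are symmetric, have spectra in $[1/C,C]$, and satisfy $\|H_j^{-1}-P-\Phi(H_j)\|\le\tau$ for $j=1,2$. Then $\|H_1-H_2\|\le C'\tau$.*

*Proof.* Let $\kappa$ be the least number with $H_1\preceq\kappa H_2$. Then $\kappa\le C^2$, and $\kappa H_1^{-1}-H_2^{-1}$ is singular. If $\kappa>1$, the definitions give $\kappa\Phi(H_1)\succeq\Phi(H_2)$, so

$$\kappa H_1^{-1}-H_2^{-1}\succeq(\kappa-1)P-(\kappa+1)\tau I .$$

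Singularity forces $\kappa-1\le C'\tau$. Now exchange $H_1$ and $H_2$. ∎

### A.3 Independent tasks

System (3) has a solution by Brouwer's theorem, and it is unique by Lemma 2.

If the tasks are independent, then for $s\neq t$,
$$\mathbb E(u_s^\top G^*u_t)^2=\operatorname{tr}(S_sG^*S_tG^*)/d^2\le C/d .$$
With (6) and (7), this gives $\Psi(G^*)=\Theta[N]+O(\eta)$. Lemmas 1 and 2 then show that $\mathcal R_t=\mathcal R_t^*+O(\eta)$.

In particular, consider one isotropic task with signal variance $V$ and $\beta$ samples per coordinate. Its excess risk tends to $\mathsf e(V,\beta)$. The defining equation gives

$$\lim_{V\to\infty}\mathsf e(V,\beta)=\frac1{(\beta-1)_+},\qquad \lim_{\beta\to0}\mathsf e(V,\beta)=V. \tag{9}$$

## B Risk Bounds (Proof of Theorem 1)

### B.1 A comparison inequality

In general $\bar G$ and $G^*$ are not comparable in the semidefinite order. We compare both with a third matrix.

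**Lemma 3.** *Let $L=L(U)$ satisfy $L\succeq\Lambda$, $L\succeq N$ and $L\preceq2I$. Then*
$$\mathbb E\operatorname{tr}(LK)\ge\operatorname{tr}(I-N)-C\eta .$$

*Proof.* Put $G^+=(P+\Theta[L])^{-1}$. Then $G^+\preceq G^*$, and $G^+\preceq\bar G+C\eta I$ by Lemma 1. Using (3),

$$\begin{aligned}n\operatorname{tr}(I-N)&=\operatorname{tr}(\Theta[N]G^*)=\operatorname{tr}(I-PG^*)\\&\le\operatorname{tr}(I-PG^+)=\operatorname{tr}(\Theta[L]G^+)\\&\le\operatorname{tr}(\Theta[L]\bar G)+C\eta d=n\,\mathbb E\operatorname{tr}(LK)+C\eta d.\qquad∎\end{aligned}$$

### B.2 Lower bound

Diagonalize $N^{1/2}(I+K)N^{1/2}=\sum_{j=1}^Tz_jq_jq_j^\top$, and choose

$$L=N^{1/2}\Big(\sum_j\max(1,1/z_j)\,q_jq_j^\top\Big)N^{1/2}.$$

Then $L\succeq\Lambda$, $L\succeq N$ and $L\preceq\Lambda+N\preceq2I$.

Put $\nu=1/r$ and $\nu_j=q_j^\top Nq_j\ge\nu$. Since $\sum_j\nu_j=\operatorname{tr}N$,

$$D:=\operatorname{tr}(LK)-\operatorname{tr}(I-N)=\sum_j\Big[(z_j-\nu_j)\max(1,1/z_j)-1+\nu_j\Big].$$

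If $z_j\ge1$, the $j$th term equals $z_j-1$. If $z_j<1$, it equals $\nu_j(1-1/z_j)$, which is at most $\nu(1-1/z_j)$. For all $z>0$, the AM–GM inequality gives

$$\nu(1-1/z)\le z-1+(1-\sqrt\nu)^2\qquad\text{and}\qquad\nu(1-1/z)\le\nu(z-1). \tag{10}$$

Define

$$Y=\frac1T\sum_jz_j-1+\Big(1-\frac1T\Big)(1-\sqrt\nu)^2 .$$

If some $z_j\ge1$, at most $T-1$ terms need the first bound in (10), so $D\le TY$. If all $z_j<1$, the second bound gives $D\le T\nu Y$. Lemma 3 therefore implies

$$\mathbb E\max(Y,\nu Y)\ge-C\eta .$$

Now $\sum_jz_j=\sum_t(1+K_{tt})/\mathcal R_t^*$, so $\|Y-\mathbb EY\|_{L^2}\le C\eta$ by (8). Hence $\max(\mathbb EY,\nu\,\mathbb EY)\ge-C\eta$. Since $\nu\ge1/C$, we conclude that $\mathbb EY\ge-C\eta$, which is (4).

### B.3 Upper bound

Suppose that $N=I/r$, and put $\delta=\mathcal R-1$. We have $\Lambda\succeq I/(1+\operatorname{tr}K)$ and $\|\operatorname{tr}K-T\delta\|_{L^2}\le C\eta$. By Lemma 1 and (7),

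$$\bar G\preceq\Big(P+\frac r{1+T\delta}\Theta[N]\Big)^{-1}+C\eta I .$$

If $1+T\delta\le r$, then (5) is immediate, because $T-(T-1)r\le1$. Otherwise $\bar G\preceq\frac{1+T\delta}rG^*+C\eta I$. Taking traces against the $S_t$ gives $r\delta\le(1+T\delta)(r-1)+C\eta$, which rearranges to (5). ∎

**Remark (correlated noise).** Suppose $\varepsilon_i\sim\mathcal N(0,\Omega)$, where $\Omega$ is a fixed correlation matrix with least eigenvalue $\varrho>0$. Then $G=(P+\sum_iU_i\Omega^{-1}U_i^\top)^{-1}$. Lemmas 1 and 3 hold with $\Lambda=(\Omega+K)^{-1}$ and $L\preceq(1+1/\varrho)I$, by the same proofs, with constants depending on $\varrho$.

In B.2, diagonalize $N^{1/2}(\Omega+K)N^{1/2}$ and put $\nu_j=q_j^\top N^{1/2}\Omega N^{1/2}q_j\ge\varrho/r$. These numbers still sum to $\operatorname{tr}N$. Hence (4) holds with $1/\sqrt r$ replaced by $\sqrt{\varrho/r}$, and the limiting average ratio is still at least $1/T$.

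## C Extremal Examples (Proof of Theorem 2)

We first work in the pooled case. Block sizes are rounded to integers.

### C.1 The lower endpoint

Take $\lambda=1$ and split the coordinates into blocks of sizes $d_1=\alpha n$ and $d_2=n/\beta$. Coordinates in block $b$ have variance $\sigma_b=V_bd/d_b$. Choose

$$\alpha=(T-1)\Big(1-\frac1{\sqrt r}\Big),\qquad 1+V_2=r\Big(1-\frac\alpha T\Big)=\frac{r+(T-1)\sqrt r}T .$$

Then $0<\alpha<T-1$ and $V_2>0$. We let $d\to\infty$ first, and then $V_1\to\infty$ and $\beta\to0$.

*The benchmark.* As $d\to\infty$, equation (3) becomes

$$\mathcal R^*-1=\Big(\frac1{V_1}+\frac T{\alpha\mathcal R^*}\Big)^{-1}+\Big(\frac1{V_2}+\frac{T\beta}{\mathcal R^*}\Big)^{-1}.$$

The right side is at most $\alpha\mathcal R^*/T+V_2$, so $\mathcal R^*\le r$. Every limit point solves $\mathcal R^*-1=\alpha\mathcal R^*/T+V_2$. Hence $\mathcal R^*\to r$.

*The coupling.* Let different coordinates be independent. Across tasks, each coordinate is Gaussian with covariance

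$$\sigma_1\frac T{T-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}T\Big)\ \text{ in block 1},\qquad \sigma_2\,\mathbf 1\mathbf 1^\top\ \text{ in block 2}.$$

Rotate the $T$ responses at each time by an orthogonal matrix with first row $\mathbf 1^\top/\sqrt T$. The noise stays standard, and the data split into two independent regressions with i.i.d. Gaussian designs:

- Block 1 has $(T-1)n$ samples with feature variance $\sigma_1T/(T-1)$.
- Block 2 has $n$ samples with feature variance $T\sigma_2$.

We apply A.3 to each and convert back to the test variances $\sigma_1,\sigma_2$. This gives

$$\lim_{d\to\infty}\mathcal R=1+\frac{T-1}T\,\mathsf e\Big(\frac{TV_1}{T-1},\frac{T-1}\alpha\Big)+\frac1T\,\mathsf e(TV_2,\beta).$$

By (9), this tends to $1+\frac{T-1}T(\sqrt r-1)+V_2=\underline R(r)$.

### C.2 The upper endpoint

Take $\Sigma=I$ and $d=\alpha n$, now with $\alpha=T(1-1/r)$. Give all tasks the same Gaussian features. The average of the $T$ responses is sufficient, so as $d\to\infty$,

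$$\mathcal R^*\to1+\mathsf e(\lambda,T/\alpha),\qquad \mathcal R\to1+\tfrac1T\,\mathsf e(T\lambda,1/\alpha).$$

By (9), as $\lambda\to\infty$ these limits tend to $r$ and to $1+\frac{\alpha}{T(1-\alpha)_+}=\overline R(r)$.

### C.3 Intermediate values and positive $\gamma$

In either example, replace the tuple $x$ by $\sqrt s\,x+\sqrt{1-s}\,x'$. Here $x'$ is independent of $x$, has the same marginals, and has independent tasks. The marginals do not change, and all $\mathcal R_t$ are equal by symmetry.

For fixed $d$, the risk is continuous in $s\in[0,1]$. At $s=0$ it equals $\mathcal R^*+O(\eta)$. It therefore takes every value between this one and its value at $s=1$.

Finally, let $\gamma>0$. The optimal risk cannot decrease, since revealing the $v_t$ returns us to the pooled problem. For an upper bound, keep the pooled estimator and its matrix $G$. Its error on task $t$ acquires the additional uncorrelated term

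$$G\sum_sM_sv_s-v_t,\qquad M_s=\frac1d\sum_ix_i^{(s)}x_i^{(s)\top}.$$

Since $\mathbb E\operatorname{tr}M_s^2\le Cd$, the risk increases by at most $C\gamma$, with $C$ independent of $\gamma$ and $d$. This holds for every coupling, including the independent one. A sufficiently small $\gamma$ completes the proof. ∎

## D White Features (Proof of Theorem 3)

For a $Td\times Td$ matrix $M$ with $d\times d$ blocks $M_{st}$, let $\langle M\rangle$ be the $T\times T$ matrix with entries $\operatorname{tr}(M_{st})/d$. Put

$$g=\langle\bar G\rangle,\qquad \Gamma_{st}=\frac{\langle x^{(s)},x^{(t)}\rangle}d,\qquad \theta_t=c\,\mathbb E\Lambda_{tt},\qquad \omega_t'=\sum_{s\ne t}\mathbb EK_{st}^2,\qquad\omega'=\sum_t\omega'_t.$$

Then $\mathcal R_t=1+g_{tt}$. Also $G^*=g^*\otimes I$, where $g^*=(p+\mathrm{Diag}(\theta^*))^{-1}$ and $\theta_t^*=c/\mathcal R_t^*$.

The Sherman–Morrison formula gives

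$$pe_t=\frac{e_t-\pi}{\gamma_t},\qquad\pi_t=\frac{1/\gamma_t}{1/\lambda+\sum_s1/\gamma_s},\qquad\sum_t\pi_t<1. \tag{11}$$

The same formula shows that every off-diagonal entry of $g^*$ is at least $1/C$.

### D.1 The quantities $\omega$ and $\omega'$ are comparable

Since $U^\top G^*U=g^*\circ\Gamma$, bounds (6) and (7) give
$$\Psi(G^*)=\Psi_0(G^*)+O(\sqrt\omega+\eta).$$
In the same way,
$$\Psi(\bar G)=\Psi_0(\bar G)+O(\sqrt{\omega'}+\eta).$$
Apply Lemma 2 once with $\Psi$ and once with $\Psi_0$. We obtain

$$\|\bar G-G^*\|\le C\big(\min(\omega,\omega')^{1/2}+\eta\big). \tag{12}$$

Moreover $\|K_{st}-g^*_{st}\Gamma_{st}\|_{L^2}\le C\|\bar G-G^*\|$. Hence

$$\omega'\le C(\omega+\eta^2),\qquad\omega\le C(\omega'+\eta^2). \tag{13}$$

Let $k$ be column $t$ of $K$ without its diagonal entry, and let $K'$ be $K$ without row and column $t$. The Schur complement formula gives

$$\Lambda_{tt}-\frac1{1+K_{tt}}=\frac{\Lambda_{tt}\;k^\top(I+K')^{-1}k}{1+K_{tt}}\in\Big[\frac{\|k\|^2}{(1+\operatorname{tr}K)^3},\ \|k\|^2\Big].$$

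Take expectations, using (8) and $\mathbb E\|k\|^4\le C$. This yields

$$\omega_t'/C-C\eta\ \le\ \theta_t-\frac c{\mathcal R_t}\ \le\ C\omega_t'+C\eta. \tag{14}$$

By Jensen's inequality we also have $c/\mathcal R_t\le\theta_t\le c$.

### D.2 Three relations for each task

Write $\Theta=\Theta[\Lambda]$. Since $(e_te_t^\top\otimes I)U=Ue_te_t^\top$, we have
$$\langle\Theta\bar G\rangle_{tt}=c\,\mathbb E(\Lambda K)_{tt}=c-\theta_t .$$
Lemma 1 gives the first relation:

$$(pg)_{tt}=1-c+\theta_t+O(\eta). \tag{15}$$

Next put $\zeta=\bar G^{1/2}U\Lambda e_t$, so that $\bar G^{1/2}\Theta(e_t\otimes I)=\frac n{\sqrt d}\,\mathbb E[\zeta x^{(t)\top}]$. Because $\Sigma_t=I$, the coordinates $x^{(t)}(j)$ are orthonormal in $L^2$. Bessel's inequality gives

$$\langle\Theta\bar G\Theta\rangle_{tt}=c^2\sum_{j=1}^d\big\|\mathbb E[\zeta\,x^{(t)}(j)]\big\|^2\le c^2\,\mathbb E\|\zeta\|^2=c^2\,\mathbb E(\Lambda-\Lambda^2)_{tt}\le\theta_t(c-\theta_t).$$

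The last step uses $(\Lambda^2)_{tt}\ge\Lambda_{tt}^2$ and Jensen's inequality.

We also have $\langle\Theta\rangle_{tt}=c\,\mathbb E[\Lambda_{tt}\Gamma_{tt}]=\theta_t+O(\eta)$. By Lemma 1, both $P-P\bar GP$ and $\Theta-\Theta\bar G\Theta$ equal $P\bar G\Theta+O(\eta)$. This gives the second relation:

$$(p-pgp)_{tt}\ge\theta_t(1-c+\theta_t)-C\eta. \tag{16}$$

Multiplying the lower bound in (14) by $\mathcal R_t/\theta_t$ gives the third:

$$1+g_{tt}\ge c/\theta_t+\omega_t'/C-C\eta. \tag{17}$$

The pair $(g^*,\theta^*)$ satisfies (15)–(17) with equality once the terms in $\eta$ and $\omega_t'$ are removed. Indeed,
$$(pg^*)_{tt}=1-\theta_t^*g_{tt}^*=1-c+\theta_t^*,\qquad p-pg^*p=pg^*\,\mathrm{Diag}(\theta^*).$$
Moreover $1-c+\theta_t^*\ge0$, because $g^*\preceq\mathrm{Diag}(\theta^*)^{-1}$.

### D.3 Lower bound in (a)

Define the differences

$$\Delta_t=(g-g^*)_{tt},\qquad m_t=e_t^\top(g-g^*)\pi,\qquad h=\pi^\top(g-g^*)\pi=\sum_t\pi_tm_t,\qquad\tilde\theta_t=\theta_t-\theta_t^*.$$

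Subtract the starred equalities from (15)–(17) and use (11). We get

$$\begin{aligned}\Delta_t-m_t&=\gamma_t\tilde\theta_t+O(\eta),\\ 2m_t-\Delta_t-h&\ge\gamma_t^2(1-c+\theta_t^*+\theta_t)\,\tilde\theta_t-C\eta,\\ \Delta_t&\ge\omega_t'/C-\frac c{\theta_t\theta_t^*}\,\tilde\theta_t-C\eta.\end{aligned}$$

Put $A_t=\gamma_t+\gamma_t^2(1-c+\theta_t^*+\theta_t)$ and $B_t=c/(\theta_t\theta_t^*)$. Both lie in $[1/C,C]$. Up to errors $O(\eta)$, the three relations imply

$$\begin{aligned}m_t&\ge h+A_t\tilde\theta_t,& m_t&\ge\omega_t'/C-(B_t+\gamma_t)\tilde\theta_t,\\ \Delta_t&\ge h+(A_t+\gamma_t)\tilde\theta_t,\qquad&\Delta_t&\ge-B_t\tilde\theta_t.\end{aligned}$$

In each row, $\tilde\theta_t$ appears with opposite signs, so a convex combination eliminates it. For some $b_t,b_t'\in[1/C,1-1/C]$,

$$m_t\ge b_th+\omega_t'/C-C\eta,\qquad\Delta_t\ge b_t'h-C\eta .$$

Multiply the first inequality by $\pi_t$ and sum over $t$. Since $1-\sum_t\pi_tb_t\in[1/C,1]$, we obtain $h\ge\omega'/C-C\eta$. The second inequality and (13) now give
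$$\mathcal R_t-\mathcal R_t^*=\Delta_t\ge\omega/C-C\eta .$$

### D.4 Upper bound in (a)

The matrix $E=\bar G-g\otimes I$ satisfies $\langle E\rangle=0$ and $\|E\|\le2\|\bar G-G^*\|$. When we expand $\bar G^{-1}$ around $g^{-1}\otimes I$, the linear term has zero block traces. Hence, by (12),
$$\langle\bar G^{-1}\rangle=g^{-1}+O(\omega+\eta^2).$$

Next, $\langle\Theta\rangle=c\,\mathbb E[\Lambda\circ\Gamma]$. Comparing $\Lambda$ with the inverse of the diagonal part of $I+K$ gives $\|\Lambda_{st}\|_{L^2}\le\sqrt{\omega'}$ for $s\ne t$. So the off-diagonal entries of $\langle\Theta\rangle$ are $O(\sqrt{\omega\omega'})$. By (14), its diagonal entries are $c/(1+g_{tt})+O(\omega'+\eta)$.

Lemma 1 and (13) now show that
$$g^{-1}\otimes I=P+\Psi_0(g\otimes I)+O(\omega+\eta).$$
Lemma 2 gives $\|g-g^*\|\le C(\omega+\eta)$.

### D.5 The worst coupling

By (11), $P=\gamma^{-1}I-b\,\mathbf 1\mathbf 1^\top\otimes I$ with $0<bT\gamma<1$. Let $Q_t=(\gamma^{-1}I+M_t)^{-1}$, with $M_t$ as in C.3, and let $Q$ be block diagonal with these blocks. Since $\|Q\|\le\gamma$, the series

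$$G=\sum_{k\ge0}b^k\,Q\big((\mathbf 1\mathbf 1^\top\otimes I)Q\big)^k$$

converges uniformly. Hence $\operatorname{tr}G_{tt}$ is a combination of terms $\operatorname{tr}(Q_{t_0}\cdots Q_{t_k})$ with deterministic nonnegative coefficients.

Hölder's inequality for Schatten norms and the AM–GM inequality give

$$\mathbb E\operatorname{tr}(Q_{t_0}\cdots Q_{t_k})\le\frac1{k+1}\sum_{j=0}^k\mathbb E\operatorname{tr}Q_{t_j}^{k+1}=\mathbb E\operatorname{tr}Q_1^{k+1}.$$

Identical features give equality in every term. In that case $G=(p\otimes I+I\otimes M_1)^{-1}$. Diagonalizing $p$ and applying A.3 gives the stated value. ∎

## E Non-White Features (Proof of Theorem 4)

In this appendix $c$ denotes the limit of $n/d$. After a rotation, $\Sigma=\mathrm{Diag}(\sigma_j)$.

**The coupling.** For a bounded continuous function $\varphi$ and a small number $s$, let $F_s(\sigma)$ be the $T\times T$ matrix with diagonal entries $1$ and off-diagonal entries $s\varphi(\sigma)$. Let the coordinates be independent, and let coordinate $j$ have law $\mathcal N(0,\sigma_jF_s(\sigma_j))$ across tasks.

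**The limiting risk.** Let $\mathsf K$ have diagonal entries $k$ and off-diagonal entries $b$. Consider the system

$$\mathsf g(\sigma)=\big(p/\sigma+c\,F_s(\sigma)\circ(I+\mathsf K)^{-1}\big)^{-1},\qquad k=\int\mathsf g_{11}\,d\mu,\qquad b=s\int\varphi\,\mathsf g_{12}\,d\mu. \tag{18}$$

Suppose that $\mathsf K\succeq0$ solves it. Order $\mathbb R^{Td}$ by coordinate and put $H=\bigoplus_j\mathsf g(\sigma_j)/\sigma_j$. By the law of large numbers, $U^\top HU\to\mathsf K$ in $L^2$. By (7), $H^{-1}=P+\Psi(H)+o(1)$. Lemmas 1 and 2 then give $\mathcal R_t\to1+k$.

**The solution at $s=0$.** Here $(k,b)=(r-1,0)$, where $r=\lim\mathcal R_t^*$. The matrix $\mathsf g_0=(p/\sigma+(c/r)I)^{-1}$ has eigenvalues

$$g_+=\Big(\frac1{\sigma(\gamma+T\lambda)}+\frac cr\Big)^{-1},\qquad g_-=\Big(\frac1{\sigma\gamma}+\frac cr\Big)^{-1}$$

on $\mathbf 1$ and on $\mathbf 1^\perp$ respectively. Therefore

$$(\mathsf g_0)_{12}=\frac{g_+-g_-}T>0,\qquad(\mathsf g_0^2)_{12}=(g_++g_-)(\mathsf g_0)_{12}.$$

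The function $g_++g_-$ is strictly increasing in $\sigma$, and $\mu$ is not a point mass. These two functions of $\sigma$ are therefore linearly independent in $L^2(\mu)$. Choose $\varphi$ in their span so that

$$\int\varphi\,(\mathsf g_0)_{12}\,d\mu=1,\qquad\int\varphi\,(\mathsf g_0^2)_{12}\,d\mu=0. \tag{19}$$

**Perturbation.** Put $\chi=cr^{-2}\int(\mathsf g_0^2)_{11}\,d\mu$. Since $\mathsf g_0\preceq(r/c)I$, we have $0<\chi\le(r-1)/r<1$.

At $s=0$, the Jacobian in $(k,b)$ of the two scalar equations in (18) is triangular, with diagonal $(1-\chi,1)$. The implicit function theorem gives a smooth solution for small $s$. It has $\mathsf K\succ0$, and $b=s+O(s^2)$ by (19).

Up to $O(s^3)$, the matrix $F_s\circ(I+\mathsf K)^{-1}$ has

- diagonal entries $\dfrac1{1+k}+\dfrac{(T-1)s^2}{r^3}$,
- off-diagonal entries $-\dfrac{s^2\varphi(\sigma)}{r^2}$.

The equation for $k$ first shows that $k-(r-1)=O(s^2)$. Expanding it to second order then gives

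$$(1-\chi)\big(k-(r-1)\big)=-\frac{(T-1)\chi}r\,s^2+\frac{c(T-1)}{r^2}\,s^2\int\varphi\,(\mathsf g_0^2)_{12}\,d\mu+O(s^3).$$

The integral vanishes by (19). Hence $1+k<r$ for all small $s\ne0$. ∎

## F Limitations

Our risks are averaged over the Gaussian weights for which (2) is the optimal estimator. The formulas of [1] also cover fixed weights and mismatched hyperparameters, which we do not treat. Theorem 2 gives sharpness over all covariances, sample ratios and signal strengths, and its lower endpoint is approached by increasingly ill-conditioned covariances.

Assumption 3 excludes overlapping windows. Some condition across times is necessary, even when each task's own sample is i.i.d. To see this, take the pooled model with $d=Tn$. Let $[O_1,\dots,O_T]$ be a Haar orthogonal matrix, and independently let $W_t$ be $n\times n$ standard Wishart matrices with $d$ degrees of freedom.

Each design $O_tW_t^{1/2}$ has i.i.d. standard Gaussian entries, but the $T$ column spaces are orthogonal. For every $\lambda$,

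$$\mathcal R-1\le T\,\mathbb E\operatorname{tr}W_1^{-1}=\frac{Tn}{d-n-1}\longrightarrow\frac T{T-1}.$$

Meanwhile $\mathcal R^*=1+\mathsf e(\lambda,1)$ tends to infinity with $\lambda$, so the lower bound of Theorem 1 fails for such designs.
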